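# Sharp moment conditions for universally consistent static forecasting of stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the conditional expectation $m$ of a response $Y_0$ given the infinite past of a stationary time series with covariates. We construct an estimate whose mean squared error tends to zero whenever $m$ is square integrable and $\mathbf E\{|Y_0|\log^+|Y_0|\}<\infty$. The response may thus have infinite variance. The function $y\log^+y$ can be replaced by a nondecreasing function $\Phi$, fixed in advance, if and only if $\Phi(y)/y\to\infty$. In particular, no estimate succeeds for all integrable responses, even if the data are independent and $m$ is bounded. Our estimate also converges almost surely if $Y_0$ is integrable or just locally integrable. It needs no ergodicity, and its basic version is computed in $O(n\log^2 n)$ operations. If $m$ is bounded and $Y_0$ has a moment of order $q\in(1,2]$, its mean squared error is at most an approximation term plus $n^{-(q-1)/q+o(1)}$, and this exponent is best possible.

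*AMS classification:* Primary 62G05; secondary 62G20, 60G25.

*Key words and phrases:* static forecasting, stationary time series, heavy tails, mean squared error, strong consistency, recurrence times.

## 1 Introduction

Suppose that $((X_t,Y_t))_{t\in\mathbb Z}$ is a stationary sequence with values in $\mathbb R^d\times\mathbb R$, and let $\mathcal F=\sigma(X_{-\infty}^0,Y_{-\infty}^{-1})$. In static forecasting one observes $X_0$ and
$$\mathcal D_{-n}^{-1}=((X_{-n},Y_{-n}),\dots,(X_{-1},Y_{-1}))$$
and looks for estimates $m_n=m_n(X_0,\mathcal D_{-n}^{-1})$ of
$$m=\mathbf E\{Y_0\mid\mathcal F\}.$$
This random variable is well defined wherever $\mathbf E\{|Y_0|\mid\mathcal F\}$ is finite. We ask for which time series a single sequence of estimates can achieve
$$\mathbf E\{|m_n-m|^2\}\to0\qquad(n\to\infty).\tag{1}$$

Felber, Jones, Kohler and Walk (2011) obtained (1) for all stationary and ergodic sequences with $\mathbf E\{Y_0^2\}<\infty$. But (1) concerns $m$ rather than $Y_0$. It is meaningful, for instance, in an autoregression with bounded regression function and centered $\alpha$-stable noise, $1<\alpha<2$. We determine how far the moment assumption on $Y_0$ can be lowered.

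The static problem was posed by Cover (1975). Almost surely consistent estimates were found by Ornstein (1978) for finite alphabets, and by Algoet (1992) and Morvai, Yakowitz and Györfi (1996) for bounded series. Algoet (1999) treated series with finite mean, also with side information, and we do not claim almost sure consistency for integrable responses as new. Morvai and Weiss (2011) showed that a version of the estimate of Morvai, Yakowitz and Györfi converges almost surely and is dominated in $L_p$ if the series belongs to $L_p$, $p>1$. For $p=1$ they assume $L\log L$.

These schemes need very long records. For a finite alphabet and positive entropy, the record used by Morvai, Yakowitz and Györfi grows like a tower of exponentials in the number of averaged terms. Morvai, Yakowitz and Algoet (1997) avoid this by averaging over many recurrences of a shorter pattern, and they prove weak consistency. Jones, Kohler and Walk (2011) and Felber et al. (2011) obtain (1) by exponential weighting of classical regression estimates. The latter paper covers kernel, partitioning, nearest neighbor and least squares estimates. It also conjectures, informally, that no strongly universally consistent estimate is easy to compute.

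As far as we know, all earlier universal results on $L_p$ convergence in this problem assume a $p$-th moment of the response itself. Regression with heavy-tailed errors has been studied for independent data and given function classes, see, e.g., Han and Wellner (2019) and Baraud and Maillard (2025).

We show that (1) can be achieved for all stationary sequences with $\mathbf E\{m^2\}<\infty$ and $\mathbf E\{\Phi(|Y_0|)\}<\infty$, for a given nondecreasing $\Phi$, if and only if $\Phi(y)/y\to\infty$. The positive part holds for all exponents $p>1$ at once, provided that $m\in L_p$, and even with a supremum over all larger sample sizes inside the expectation. For almost sure convergence, local integrability of $Y_0$ suffices.

The basic version of our estimate takes $O(n\log^2n)$ operations. Since one can always save operations by discarding data, we also prove an error bound with a polynomially decreasing remainder, for bounded $m$ and a response with a moment of order $q>1$. In this asymptotic sense, strongly universally consistent estimates that are easy to compute do exist. Our constants are large, and we make no claim about small samples.

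Two ingredients are borrowed. Averages over recurrence times, controlled by Kac's lemma, come from Morvai, Yakowitz and Algoet (1997). Averaging successive estimates so that their fluctuations become martingale differences is the idea of Morvai, Yakowitz and Györfi (1996), who match the entire record inspected so far. We match only a short pattern together with the *rounded values of the earlier estimates*. Grouping observations by forecast values is familiar from calibration, cf. Foster and Hart (2023). To handle heavy tails we leave the responses untouched and truncate their averages, at a level that grows very slowly.

Section 2 describes the estimates. The results are stated in Section 3 and proved in Section 4.

## 2 Definition of the estimates

We work on the sequence space $(\mathbb R^d\times\mathbb R)^{\mathbb Z}$ with left shift $\theta$. Thus $f\circ\theta^{-t}$ is the value of the random variable $f$ at time $-t$. We write
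$$W_l=(X_{-l}^0,Y_{-l}^{-1}),\qquad T_b(x)=\max\{-b,\min\{x,b\}\},\qquad x_+=\max\{x,0\},$$
and $\|\cdot\|_p$ for the $L_p$ norm. The powers of two are $1,2,4,\dots$

Put $\nu_k=2^{k^2}$ and $l_k=\lfloor\sqrt k\rfloor$ for $k\ge1$, and choose integers
$$1\le b_1\le b_2\le\cdots,\qquad b_k\to\infty,\qquad 2^{b_k}\le 2k.\tag{2}$$
Let $V_k$ be obtained by applying $x\mapsto T_l(2^{-l}\lfloor2^lx\rfloor)$ to every coordinate of $W_l$, where $l=l_k$. Then $V_k$ is a function of $V_{k+1}$, and $V_1,V_2,\dots$ generate $\mathcal F$. Set
$$N_k=(l_k2^{l_k+1}+1)^{(l_k+1)d+l_k}\prod_{j=1}^{k-1}(6jb_j+1),$$
and let $J_k$ be the largest power of two not exceeding $\max\{1,\nu_k/(k^2N_k)\}$. Since $\log N_k=O(k\log k)$, we have
$$J_kN_k/\nu_k\le k^{-2}\quad\text{and}\quad J_k\ge4^k\qquad\text{for all large }k.\tag{3}$$

The construction can start from an arbitrary sequence $\tilde g_n$ of measurable *pilot estimates*. We put
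$$g_k=T_{b_k}\big(\tilde g_{\nu_k}(X_0,\mathcal D_{-\nu_k}^{-1})\big).$$
The *basic version* uses $\tilde g_n=0$.

We define estimates $h_k$ with $|h_k|\le3b_k$ recursively. Given $h_1,\dots,h_{k-1}$, form the label
$$\xi_k=\big(V_k,\lfloor h_1\rfloor,\lfloor2h_2\rfloor,\dots,\lfloor(k-1)h_{k-1}\rfloor\big),$$
which takes at most $N_k$ values. Let $\tau_{k,1}<\tau_{k,2}<\cdots$ be the integers $t\ge1$ with $\xi_k\circ\theta^{-t}=\xi_k$. By Lemma 1 below there are almost surely infinitely many of them. For a random variable $f$ let
$$A_{k,j}f=\frac1j\sum_{i=1}^jf\circ\theta^{-\tau_{k,i}}\quad(j\ge1),\qquad A_{k,0}f=0.$$
This is the mean of $f$ over the last $j$ times at which the label had its present value. Let $\rho_k$ be the largest power of two $j\le J_k$ with $\tau_{k,j}\le\nu_k$, and let $\rho_k=0$ if there is none. Define
$$h_k=T_{b_k}(A_{k,\rho_k}Y_0)+g_k-A_{k,\rho_k}g_k.\tag{4}$$
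Since $l_k\le\nu_k$ and $2\nu_{k-1}\le\nu_k$, induction shows that $\xi_k$ is a function of $(X_0,\mathcal D_{-\nu_k}^{-1})$ and that $h_k$ is a function of $(X_0,\mathcal D_{-2\nu_k}^{-1})$.

For $n\ge4$ let $K=K(n)$ be the largest integer with $2\nu_K\le n$, and let
$$I_K=\{k\in\mathbb N:K-\sqrt K<k\le K\},$$
so that $|I_K|=\lceil\sqrt K\rceil$. Our estimate is
$$m_n=\frac1{|I_K|}\sum_{k\in I_K}h_k.\tag{5}$$
For $n<4$ we set $m_n=0$.

To compute $m_n$, evaluate $h_k$ for $k=1,\dots,K$ at all times for which enough data are available. At level $k$, sort the times by label and, within each label, chronologically. For fixed $d$ a label has $O(k)$ entries, so this takes $O(kn\log n)$ comparisons. Cumulative sums and binary searches then give all the averages in (4) in $O(n\log n)$ steps. Since $K^2\le\log_2n$, the total is $O(n\log^2n)$ arithmetic operations, roundings and comparisons. A nonzero pilot adds at most $n$ pilot evaluations per level.

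## 3 Main Results

Let $\Lambda$ be the union of all events $\{W_l\in O\}$, where $l\ge1$ and $O$ is an open ball with rational center and radius such that
$$\mathbf E\{|Y_0|\mathbf 1_{\{W_l\in O\}}\}<\infty.$$
Then $m$ is well defined almost surely on $\Lambda$. We call $Y_0$ *locally integrable* if $\mathbf P(\Lambda)=1$. Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing, and
$$\beta(x)=\inf_{y\ge x}\Phi(y)/y\qquad(x>0).$$

**Theorem 1.** *Let $m_n$ be defined by (2), (4) and (5) with an arbitrary pilot, and let $((X_t,Y_t))_{t\in\mathbb Z}$ be stationary.*

*a) We have $m_n\to m$ almost surely on $\Lambda$. If $\mathbf E|Y_0|<\infty$, then $m_n\to m$ almost surely and in $L_1$.*

*b) Suppose that $\Phi(y)/y\to\infty$ as $y\to\infty$, that*
$$2^{b_k}=O(\beta(2^k))\qquad(k\to\infty),\tag{6}$$
*and that $\mathbf E\{\Phi(|Y_0|)\}<\infty$. Then, for every $p\in(1,\infty)$, the following are equivalent:*

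*(i) $\mathbf E\{|m|^p\}<\infty$;*

*(ii) $\mathbf E\{|m_n-m|^p\}\to0$ as $n\to\infty$;*

*(iii) $\mathbf E\{\sup_{j\ge n}|m_j-m|^p\}\to0$ as $n\to\infty$.*

*c) Without the assumptions of b), statement (iii) holds for every $p\in(1,\infty)$ such that $\mathbf E\{|Y_0|\mid\mathcal F\}\in L_p$.*

The next theorem shows that no estimate can do with a weaker moment function, even for independent data.

**Theorem 2.** *Let $\tilde m_n$ be estimates that converge to $m$ in probability whenever the pairs $(X_t,Y_t)$ are i.i.d. and $Y_0$ takes finitely many values.*

*a) If $\liminf_{y\to\infty}\Phi(y)/y<\infty$, there is an i.i.d. sequence with $\mathbf E|Y_0|<\infty$, $\mathbf E\{\Phi(|Y_0|)\}<\infty$ and $m=0$ such that*
$$\limsup_{n\to\infty}\mathbf E\{|\tilde m_n-m|^p\}=\infty\qquad\text{for every }p>1.$$

*b) If $\liminf_{y\to\infty}\Phi(y)/y=0$, there is an i.i.d. sequence with $\mathbf E\{|Y_0|\mid\mathcal F\}<\infty$ a.s., $\mathbf E\{\Phi(|Y_0|)\}<\infty$ and $m=0$ such that*
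$$\limsup_{n\to\infty}\mathbf P\{|\tilde m_n-m|>x\}\ge\tfrac12\qquad\text{for every }x>0.$$

Let $\mathcal C_\Phi$ be the class of stationary sequences with $\mathbf E\{\Phi(|Y_0|)\}<\infty$ and $\mathbf E\{|Y_0|\mid\mathcal F\}<\infty$ a.s.

**Corollary 1.** *Estimates satisfying (1) for all members of $\mathcal C_\Phi$ with $\mathbf E\{m^2\}<\infty$ exist if and only if $\Phi(y)/y\to\infty$. Estimates converging to $m$ almost surely (or in probability) for all members of $\mathcal C_\Phi$ exist if and only if $\liminf_{y\to\infty}\Phi(y)/y>0$.*

The weaker moment condition carries over to sequential prediction.

**Corollary 2.** *Let the assumptions of Theorem 1 b) hold. Suppose that $1<p<\infty$ and $\mathbf E\{|m|^p\}<\infty$, or that $p=1$ and $\mathbf E\{|m|\log^+|m|\}<\infty$. Then*
$$\frac1n\sum_{t=1}^n\big|m_t(X_t,\mathcal D_0^{t-1})-\mathbf E\{Y_t\mid X_0^t,Y_0^{t-1}\}\big|^p\to0\qquad a.s.$$

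For the error bound put
$$\delta_k=\inf_\varphi\|m-g_k-\varphi(V_k)\|_2,$$
where $\varphi$ ranges over the real functions on the range of $V_k$.

**Theorem 3.** *Let $1<q\le2$ and $M\ge1$.*

*a) There is a constant $c$, depending only on $d,q,M$ and $(b_k)$, such that for all stationary sequences with $|m|\le M$ a.s. and $\mathbf E\{|Y_0|^q\}\le M$, and for all $n\ge4$,*
$$\mathbf E\{|m_n-m|^2\}\le18\max_{k\in I_{K(n)}}\delta_k^2+e^{c(\log n)^{3/4}}\,n^{-(q-1)/q}.$$

*b) For every $n$ and every estimate $\tilde m_n$ there is an i.i.d. sequence with $X_0\in\{0,1\}^d$, $|m|\le1$ and $\mathbf E\{|Y_0|^q\}\le1$ such that*
$$\mathbf E\{|\tilde m_n-m|^2\}\ge\tfrac3{64}\,n^{-(q-1)/q}.$$

**Remarks.**

a) If $\Phi(y)/y\to\infty$, then $\beta$ increases to infinity, so (2) and (6) can be satisfied together. The choice $b_k=\lfloor\log_2(2k)\rfloor$ works for $\Phi(y)=y\log^+y$. It therefore covers every response with a moment of some order greater than one.

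b) Theorem 1 gives the conclusion of the main theorem of Felber et al. (2011) in a stronger form, without ergodicity and without a second moment of $Y_0$. Each of their four estimates may serve as the pilot, with no conditions on kernels, partitions, ties or function spaces. We do not assert that those estimates have these properties before the correction (4)–(5).

c) Every integrable $Y_0$ satisfies $\mathbf E\{\Phi(|Y_0|)\}<\infty$ for some $\Phi$ with $\Phi(y)/y\to\infty$. By Theorem 2 a), it is essential that $\Phi$ is fixed before the estimate is chosen.

d) Theorem 1 a) applies to some series with infinite mean. The squares of an integrated ARCH(1) process satisfy $Y_t=(1+Y_{t-1})\eta_t^2$ with i.i.d. standard normal $\eta_t$. The stationary solution has $\mathbf EY_0=\infty$. It is locally integrable, because $Y_0\ge0$ and $m=1+Y_{-1}$.

e) For the basic version, $\delta_k=0$ for the sequences in Theorem 3 b). Hence the exponent $(q-1)/q$ is optimal, and it is attained without knowledge of $q$. In general, once $b_k\ge M$, the term $\delta_k^2$ is at most the mean squared error of the pilot at sample size $\nu_k$. For $k\in I_{K(n)}$ this sample size is $n^{1-o(1)}$.

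f) Morvai and Weiss (2011, Theorem 1) prove the conclusion of Corollary 2 for autoregression with the $L_p$ or $L\log L$ condition imposed on $Y_0$. For $\Phi(y)=y\log^+y$ their assumptions imply ours.

## 4 Proofs

We state four lemmas, derive the theorems and corollaries from them, and prove the lemmas last. Lévy's martingale convergence theorem and Doob's maximal inequalities are used freely.

Let $\mathcal G_k=\sigma(\xi_k)$. These finite $\sigma$-algebras increase and generate $\mathcal F$. In all four lemmas the time series is stationary.

**Lemma 1.** *For all $k,j\ge1$:*

*a) $\mathbf E\tau_{k,j}\le jN_k$;*

*b) $\mathbf E\{A_{k,j}f\mid\mathcal G_k\}=\mathbf E\{f\mid\mathcal G_k\}$ if $f$ is nonnegative or integrable;*

*c) $\|\sup_{i\ge1}A_{k,i}|f|\,\|_2\le2\|f\|_2$ if $f\in L_2$.*

**Lemma 2.** *Let $\mathbf E|Y_0|<\infty$, $B>0$ and $k,j\ge1$. Then $A_{k,j}(Y_0-m)=U+U'$, where*
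$$\mathbf E\{U^2\mid\mathcal G_k\}\le\frac1j\mathbf E\{T_B(Y_0)^2\mid\mathcal G_k\},\qquad\mathbf E\{|U'|\mid\mathcal G_k\}\le2\mathbf E\{(|Y_0|-B)_+\mid\mathcal G_k\}.$$

The next lemma reduces the study of $m_n$ to that of
$$v_k=\mathbf E\{T_{b_k}(A_{k,J_k}Y_0)\mid\mathcal G_k\}.$$
It needs no moment assumption.

**Lemma 3.** *For $n\ge4$ and $K=K(n)$,*
$$m_n=\frac1{|I_K|}\sum_{k\in I_K}v_k+R_K,$$
*where $R_K\to0$ a.s. and $\sup_K|R_K|\in L_p$ for all $p<\infty$.*

**Lemma 4.** *Under the assumptions of Theorem 1 b), there is a random variable $Z$ with finite moments of all orders such that*
$$|v_k|\le\mathbf E\{|m|\mid\mathcal G_k\}+Z\qquad\text{a.s. for all }k.$$

### 4.1 Proof of Theorem 1

a) Let $L\in\mathbb N$ and $b_k\ge L$. The map $T_{b_k}$ is 1-Lipschitz and does not change $A_{k,J_k}T_L(Y_0)$. Hence
$$\big|T_{b_k}(A_{k,J_k}Y_0)-A_{k,J_k}T_L(Y_0)\big|\le A_{k,J_k}(|Y_0|-L)_+,$$
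and Lemma 1 b) gives
$$\big|v_k-\mathbf E\{T_L(Y_0)\mid\mathcal G_k\}\big|\le\mathbf E\{(|Y_0|-L)_+\mid\mathcal G_k\}.\tag{7}$$

Consider a point of $\Lambda$, lying in an event $\{W_l\in O\}$ on which $Y_0$ is integrable. For large $k$, the value of $V_k$ at this point determines each coordinate of $W_l$ up to $2^{-l_k}$. Since $O$ is open, the point lies in a set $C=\{V_{k_0}=v\}$ contained in $\{W_l\in O\}$. There are only countably many such sets, so it suffices to prove convergence a.s. on one of them.

We have $\mathbf E\{|Y_0|\mathbf 1_C\}<\infty$ and $C\in\mathcal G_k$ for $k\ge k_0$. Multiply (7) by $\mathbf 1_C$ and apply martingale convergence to both conditional expectations. Since
$$|m-\mathbf E\{T_L(Y_0)\mid\mathcal F\}|\le\mathbf E\{(|Y_0|-L)_+\mid\mathcal F\}\qquad\text{a.s. on }C,$$
we obtain
$$\limsup_{k\to\infty}|v_k-m|\le2\mathbf E\{(|Y_0|-L)_+\mid\mathcal F\}\qquad\text{a.s. on }C.$$
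As $L\to\infty$, the right-hand side tends to zero a.s. on $C$. Thus $v_k\to m$ a.s. on $\Lambda$.

If $Y_0$ is integrable, then $\mathbf P(\Lambda)=1$, and (7) also yields
$$\limsup_{k\to\infty}\|v_k-m\|_1\le2\mathbf E(|Y_0|-L)_+$$
for every $L$. Hence $v_k\to m$ in $L_1$. Because $\min I_K\to\infty$, Lemma 3 transfers both kinds of convergence to $m_n$.

b) The assumptions imply $\mathbf E|Y_0|<\infty$. Clearly (iii) implies (ii), and (ii) implies (i) because each $m_n$ is bounded. By Lemmas 3 and 4,
$$\sup_n|m_n|\le\sup_k\mathbf E\{|m|\mid\mathcal G_k\}+Z+\sup_K|R_K|.\tag{8}$$
Under (i), Doob's inequality shows that the right-hand side is in $L_p$. Now (iii) follows from a) and dominated convergence.

c) Put $\bar m=\mathbf E\{|Y_0|\mid\mathcal F\}$. If $\bar m\in L_p$, then $Y_0$ is integrable. By Lemma 1 b),
$$|v_k|\le\mathbf E\{|Y_0|\mid\mathcal G_k\}=\mathbf E\{\bar m\mid\mathcal G_k\}.$$
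Doob's inequality and Lemma 3 give $\sup_n|m_n|\in L_p$, and we conclude as in b). □

### 4.2 Proof of Theorem 2

We use a diagonal construction, as is customary for negative results in this area, cf. Ryabko (1988) and Morvai and Weiss (2011). The covariates lie on the first coordinate axis, which we identify with $\mathbb R$. A law of $(X,Y)$ and the corresponding i.i.d. law are denoted by the same symbol. For i.i.d. pairs, $m=\mathbf E\{Y_0\mid X_0\}$.

We need two elementary facts. First, if two laws of $(X,Y)$ have total variation distance at most $\eta$, then the probabilities of an event determined by $(X_0,\mathcal D_{-n}^{-1})$ differ by at most $(n+1)\eta$.

Second, for $y,z>0$ let $\mu(y,z)$ be the law on $\{y,-z\}$ with mean zero. It gives mass $y/(y+z)$ to $-z$, so every $\Psi\ge0$ satisfies
$$\int\Psi(|u|)\,\mu(y,z)(du)\le y\Big(\frac{\Psi(y)}y+\frac{\Psi(z)}z\Big).\tag{9}$$
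In both parts we put $n_0=0$.

a) There are $C<\infty$ and an unbounded set $G\subseteq[1,\infty)$ with $\Phi(y)\le Cy$ on $G$. We choose $y_j,z_j\in G$ and integers $n_j$ inductively, and put $a_j=2^{-j}/y_j$.

At stage $j$, take $y_j\ge2^{j^2}$ so large that
$$(n_i+1)a_j\le2^{-j}a_i/8\qquad(1\le i<j).$$
Define a law $\mathbf P_j$ as follows:

- for $1\le i<j$, with probability $a_i$ we have $X=i$, and then $Y$ has law $\mu(y_i,z_i)$;
- with probability $a_j$ we have $(X,Y)=(j,y_j)$;
- with the remaining probability, $(X,Y)=(0,0)$.

Under $\mathbf P_j$ the response takes finitely many values, and $m=y_j$ on $\{X_0=j\}$. Hence there is $n_j>n_{j-1}$ with
$$\mathbf P_j\{\tilde m_{n_j}\ge y_j/2\}\ge a_j/2.$$
Finally, take $z_j$ so large that $(n_j+1)y_j/(y_j+z_j)\le1/8$.

Let $\mathbf P$ be the law that follows the first rule for all $i\ge1$ and puts the remaining mass at $(0,0)$. Then $m=0$, and (9) gives $\mathbf E|Y_0|\le2$ and $\mathbf E\{\Phi(|Y_0|)\}\le\Phi(0)+2C$. The total variation distance between $\mathbf P$ and $\mathbf P_j$ is at most
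$$a_j\frac{y_j}{y_j+z_j}+\sum_{i>j}a_i\le\frac{a_j}{4(n_j+1)}.$$
Therefore $\mathbf P\{\tilde m_{n_j}\ge y_j/2\}\ge a_j/4$, and for every $p>1$
$$\mathbf E\{|\tilde m_{n_j}|^p\}\ge2^{-j-2-p}\,y_j^{p-1}\to\infty.$$

b) Now $X$ is uniform on $[0,1)$ under all laws. Let $\lambda$ be Lebesgue measure and $\varepsilon=1/22$. We construct numbers $y_j,z_j$, integers $n_j$ and disjoint Borel sets $B_j\subseteq[0,1)$ such that, with $a_j=j/y_j$,
$$\Phi(y_j)\le2^{-j}y_j,\qquad\Phi(z_j)\le2^{-j}z_j,\qquad\lambda(B_j)\le2a_j\le\frac{2^{-j}\varepsilon}{n_{j-1}+1}.\tag{10}$$

At stage $j$, choose $y_j$ in accordance with (10). Let $F=[0,1)\setminus\bigcup_{i<j}B_i$, so that $\lambda(F)\ge1-\varepsilon$. Define $\mathbf P_j$ by the conditional law of $Y$ given $X=x$. For $x\in B_i$ with $i<j$, this law is $\mu(y_i,z_i)$. For $x\in F$, the response equals $y_j$ with probability $a_j$ and $0$ otherwise. Then $m=j$ on $\{X_0\in F\}$, so there is $n_j>n_{j-1}$ with
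$$\mathbf P_j\{\tilde m_{n_j}<j/2\}\le2\varepsilon.$$

Next we make the value $y_j$ predictable from $X$. Divide $[0,1)$ into at least $(n_j+1)^2/\varepsilon$ intervals of equal length. Select each interval independently with probability $a_j$, and let $B$ be the part of $F$ covered by the selected intervals. Let $\mathbf Q_B$ agree with $\mathbf P_j$ for $X\notin F$, and let $Y=y_j\mathbf 1_B(X)$ for $X\in F$.

Draw first $B$ and then a sample from $\mathbf Q_B$. With probability at least $1-\varepsilon$, the points $X_{-n_j},\dots,X_0$ lie in distinct intervals. Given any such covariate values, the responses have the same conditional law as under $\mathbf P_j$. Consequently, the mean of $\mathbf Q_B\{\tilde m_{n_j}<j/2\}$ over $B$ is at most $3\varepsilon$. The mean of $\lambda(B)$ is at most $a_j$. By Markov's inequality and $\frac13+\frac12<1$, some outcome $B_j$ satisfies
$$\mathbf Q_{B_j}\{\tilde m_{n_j}<j/2\}\le9\varepsilon,\qquad\lambda(B_j)\le2a_j.$$
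Complete the stage by choosing $z_j$ as in (10) and so large that $(n_j+1)y_j/(y_j+z_j)\le\varepsilon$.

Under the final law $\mathbf P$, the response has conditional law $\mu(y_j,z_j)$ for $X\in B_j$, and it vanishes for $X\notin\bigcup_jB_j$. Then $\mathbf E\{|Y_0|\mid\mathcal F\}<\infty$ and $m=0$. By (9) and (10),
$$\mathbf E\{\Phi(|Y_0|)\}\le\Phi(0)+\sum_{j\ge1}4j2^{-j}<\infty.$$
The total variation distance between $\mathbf P$ and $\mathbf Q_{B_j}$ is at most
$$\frac{y_j}{y_j+z_j}+\sum_{i>j}\lambda(B_i)\le\frac{2\varepsilon}{n_j+1}.$$
Thus $\mathbf P\{\tilde m_{n_j}<j/2\}\le11\varepsilon=1/2$ for every $j$. □

### 4.3 Proof of Corollaries 1 and 2

In Corollary 1, sufficiency follows from Theorem 1 and Remark a), since $\liminf\Phi(y)/y>0$ makes $Y_0$ integrable throughout $\mathcal C_\Phi$. For necessity, note that $\mathcal C_\Phi$ contains all i.i.d. sequences with finitely many response values, and that $m$ is bounded for them. Estimates with either of the stated properties therefore satisfy the hypothesis of Theorem 2, which gives the claim.

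For Corollary 2 we follow Morvai and Weiss (2011) in using the theorem of Maker (1940): if $f_t\to0$ a.s. and $\mathbf E\sup_t|f_t|<\infty$, then $n^{-1}\sum_{t=1}^nf_t\circ\theta^t\to0$ a.s. Take
$$f_t=|m_t-\mathbf E\{Y_0\mid W_t\}|^p=|m_t-\mathbf E\{m\mid W_t\}|^p.$$
Then $f_t\to0$ a.s. by Theorem 1 a) and martingale convergence. The supremum is integrable by (8) and Doob's $L_p$ inequality, or his $L\log L$ inequality if $p=1$. Finally, $f_t\circ\theta^t$ is the $t$-th summand in the corollary. □

### 4.4 Proof of Theorem 3

a) All constants in this proof, and the meaning of "large", depend only on $d,q,M$ and $(b_k)$. Let $k$ be so large that $b_k\ge M$ and
$$1\le(\nu_k/N_k)^{1/q}\le\nu_k/(k^2N_k).$$
Let $j$ be the largest power of two not exceeding $(\nu_k/N_k)^{1/q}$, and put
$$\gamma_k=(N_k/\nu_k)^{(q-1)/q},\qquad H=\{\tau_{k,j}\le\nu_k\}.$$
Then $j\le J_k$, so $\rho_k\ge j$ on $H$. Moreover $j^{1-q}\le2\gamma_k$, and Lemma 1 a) gives $\mathbf P(H^c)\le\gamma_k$. Since $|h_k-m|\le4b_k$,
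$$\|(h_k-m)\mathbf 1_{H^c}\|_2\le4b_k\sqrt{\gamma_k}.\tag{11}$$

Fix $\varphi$, put $f=g_k+\varphi(V_k)-m$, and write $A=A_{k,\rho_k}$. On $H$ we have $A\varphi(V_k)=\varphi(V_k)$, because $V_k$ is part of the label. Hence
$$h_k-m=\big(T_{b_k}(AY_0)-Am\big)+(f-Af)\qquad\text{on }H.\tag{12}$$
By Lemma 1 c), $\|f-Af\|_2\le3\|f\|_2$. Since $|Am|\le b_k$, the first term in (12) is at most $\min\{2b_k,|A(Y_0-m)|\}$ in absolute value.

For $i\ge1$ apply Lemma 2 to $A_{k,i}$ with $B=i$. We have $T_i(y)^2\le i^{2-q}|y|^q$ and $(|y|-i)_+\le i^{1-q}|y|^q$, and therefore
$$\mathbf E\big\{\min\{2b_k,|A_{k,i}(Y_0-m)|\}^2\big\}\le2\mathbf E\{U^2\}+4b_k\mathbf E|U'|\le10b_kMi^{1-q}.$$
On $H$, the number $\rho_k$ is one of $j,2j,4j,\dots$ Summing over these values of $i$ gives
$$\mathbf E\big\{|T_{b_k}(AY_0)-Am|^2\mathbf 1_H\big\}\le\frac{20b_kM\gamma_k}{1-2^{1-q}}.$$
Combining this with (11) and (12) and taking the infimum over $\varphi$, we obtain
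$$\|h_k-m\|_2\le3\delta_k+c_1b_k\sqrt{\gamma_k}.$$
For large $n$ it follows from (5) that
$$\mathbf E\{|m_n-m|^2\}\le18\max_{k\in I_K}\delta_k^2+2c_1^2b_K^2\max_{k\in I_K}\gamma_k.$$

Now $K^2\le\log_2n<(K+1)^2+1$, and $k^2\ge K^2-2K^{3/2}$ for $k\in I_K$. Hence $\log(n/\nu_k)$, $\log N_k$ and $\log b_K$ are all $O((\log n)^{3/4})$, uniformly in $k\in I_K$. This proves the bound for large $n$. The remaining values of $n$ are covered by enlarging $c$, since $|m_n-m|\le3b_K+M$.

b) We use the standard two-point method. Let $a=n^{-(q-1)/q}/4$. Let $X=(1,\dots,1)$ with probability $a$, and $X=0$ otherwise. Under the first law, $Y=0$. Under the second law, $Y=0$ if $X=0$, while for $X\ne0$ the response equals $n^{1/q}$ with probability $n^{-1/q}$ and $0$ otherwise. For the second law, $m=\mathbf 1_{\{X_0\ne0\}}$ and $\mathbf E\{|Y_0|^q\}=1/4$.

Couple the two sequences by using the same covariates. The two data sets $\mathcal D_{-n}^{-1}$ coincide with probability at least $1-nan^{-1/q}=3/4$, independently of $X_0$. If they coincide and $X_0\ne0$, the two squared errors add up to at least $1/2$. So the two mean squared errors add up to at least $3a/8$, and one of them is at least $3a/16$. □

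### 4.5 Proof of Lemma 1

These are classical properties of induced transformations, going back to Kac (1947). We include the argument because ergodicity is not assumed. Drop the index $k$ and write $\xi^{(t)}=\xi\circ\theta^t$. For each value $a$ of $\xi$, stationarity gives
$$\sum_{t\ge1}\mathbf P\{\xi=a,\ \tau_1\ge t\}=\sum_{t\ge1}\mathbf P\{\xi^{(s)}\ne a\text{ for }0\le s<t-1,\ \xi^{(t-1)}=a\}\le1.$$
Thus $\mathbf E\tau_1\le N$, and $S=\theta^{-\tau_1}$ is defined almost everywhere.

For a measurable set $C\subseteq\{\xi=a\}$, we split according to the value of $\tau_1$ and shift:
$$\mathbf P(S^{-1}C)=\sum_{t\ge1}\mathbf P\big(C\cap\{\xi^{(s)}\ne a\text{ for }0<s<t,\ \xi^{(t)}=a\}\big)\le\mathbf P(C).$$
Summing over $a$ extends this inequality to all measurable $C$, and passing to complements turns it into an equality. So $S$ preserves $\mathbf P$.

Moreover, $\xi\circ S=\xi$ and
$$\tau_j=\sum_{i=0}^{j-1}\tau_1\circ S^i,\qquad A_jf=\frac1j\sum_{i=1}^jf\circ S^i.$$
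This proves a) and b). The dominated ergodic theorem states that the supremum of the ergodic averages of $|f|$ under a measure-preserving map has $L_p$ norm at most $\frac p{p-1}\|f\|_p$ for $p>1$, see Krengel (1985), Section 1.6. Applied to $S$ with $p=2$, it gives c). □

### 4.6 Proof of Lemma 2

We keep the notation of the preceding proof. Put
$$e=T_B(Y_0)-\mathbf E\{T_B(Y_0)\mid\mathcal F\},\qquad e'=Y_0-m-e,$$
and let $U=A_je$ and $U'=A_je'$. We have
$$|e'|\le(|Y_0|-B)_++\mathbf E\{(|Y_0|-B)_+\mid\mathcal F\}.$$
Since $\mathcal G\subseteq\mathcal F$, the bound for $U'$ follows from Lemma 1 b).

The times $\tau_i$ are $\mathcal F$-measurable, and so is $e\circ\theta^{-t}$ for every $t\ge1$. Hence $e\circ S^i$ is $\mathcal F$-measurable for $i\ge1$. Each $C\in\mathcal G$ is invariant under $S$. As $\mathbf E\{e\mid\mathcal F\}=0$, we get for $i<i'$
$$\mathbf E\{\mathbf 1_C\,(e\circ S^i)(e\circ S^{i'})\}=\mathbf E\{\mathbf 1_C\,e\,(e\circ S^{i'-i})\}=0.$$
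Therefore
$$\mathbf E\{\mathbf 1_CU^2\}=\frac1j\mathbf E\{\mathbf 1_Ce^2\}\le\frac1j\mathbf E\{\mathbf 1_CT_B(Y_0)^2\}.\qquad\square$$

### 4.7 Proof of Lemma 3

Put
$$D_k=\frac1k\big(\lfloor kh_k\rfloor-\mathbf E\{\lfloor kh_k\rfloor\mid\mathcal G_k\}\big),\qquad r_k=\mathbf E\{h_k\mid\mathcal G_k\}-v_k.$$
Since $0\le h_k-\lfloor kh_k\rfloor/k<1/k$,
$$|h_k-v_k-r_k-D_k|\le1/k.\tag{13}$$

We first bound $r_k$. Outside the event $\{\tau_{k,J_k}>\nu_k\}$, the estimate $h_k$ equals
$$\bar h_k=T_{b_k}(A_{k,J_k}Y_0)+g_k-A_{k,J_k}g_k.$$
By Lemma 1 a) and (3), this event has probability at most $k^{-2}$ for large $k$. Lemma 1 b) gives $\mathbf E\{\bar h_k\mid\mathcal G_k\}=v_k$, whatever the pilot is. Both $h_k$ and $\bar h_k$ are bounded by $3b_k$ in absolute value. So Jensen's inequality yields, for $p\ge1$ and large $k$,
$$\mathbf E\{|r_k|^p\}\le(6b_k)^pk^{-2}.$$
By (2) this is summable. Hence $r_k\to0$ a.s., and $\sup_k|r_k|\in L_p$ for every $p<\infty$.

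We turn to $D_k$. The integer $\lfloor kh_k\rfloor$ is part of the label $\xi_{k+1}$. Thus $D_k$ is $\mathcal G_{k+1}$-measurable, $\mathbf E\{D_k\mid\mathcal G_k\}=0$ and $|D_k|\le6b_k$. By the inequality of Azuma (1967), the mean of $w$ martingale differences bounded by $b$ exceeds $x$ in absolute value with probability at most $2\exp(-wx^2/(2b^2))$. For $\Delta_K=|I_K|^{-1}\sum_{k\in I_K}D_k$ this gives
$$\mathbf P\{|\Delta_K|>x\}\le2\exp\Big(-\frac{\sqrt K\,x^2}{72b_K^2}\Big)\qquad(x>0).$$
Integrating, we find $\mathbf E\{|\Delta_K|^p\}\le c_p\,b_K^pK^{-p/4}$, which is summable for $p>4$. Hence $\Delta_K\to0$ a.s., and $\sup_K|\Delta_K|$ has moments of all orders.

By (13),
$$|R_K|\le|\Delta_K|+\max_{k\in I_K}\big(|r_k|+1/k\big),$$
and the lemma follows. □

### 4.8 Proof of Lemma 4

For real $x,y$ we have $|T_b(x+y)|\le|x|+\min\{b,|y|\}$. Apply this with $x=A_{k,J_k}m$ and $y=A_{k,J_k}(Y_0-m)$. By Lemma 1 b), and by Lemma 2 with $B=2^k$,
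$$|v_k|\le\mathbf E\{|m|\mid\mathcal G_k\}+\frac{2^k}{\sqrt{J_k}}+2Z_k,$$
where
$$Z_k=\min\big\{b_k,\ \mathbf E\{(|Y_0|-2^k)_+\mid\mathcal G_k\}\big\}.$$
The numbers $2^k/\sqrt{J_k}$ are bounded by (3). It remains to show that $\sup_kZ_k$ has moments of all orders.

For $i\in\mathbb N$ let $k(i)$ be the first $k$ with $b_k>i$. If $Z_k>i$, then $k\ge k(i)$, and therefore
$$\mathbf E\{(|Y_0|-2^{k(i)})_+\mid\mathcal G_k\}>i.$$
For fixed $i$ the left-hand side is a nonnegative martingale in $k$. For large $i$, Doob's weak type inequality and (6) give
$$\mathbf P\Big\{\sup_kZ_k>i\Big\}\le\mathbf E(|Y_0|-2^{k(i)})_+\le\frac{\mathbf E\{\Phi(|Y_0|)\}}{\beta(2^{k(i)})}=O(2^{-b_{k(i)}})=O(2^{-i}).$$
So $\sup_kZ_k$ has an exponentially decreasing tail, which proves the lemma. □

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20**, pp. 901–941.

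[2] Algoet, P. (1999). Universal schemes for learning the best nonlinear predictor given the infinite past and side information. *IEEE Trans. Inform. Theory* **45**, pp. 1165–1185.

[3] Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19**, pp. 357–367.

[4] Baraud, Y., and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.

[5] Cover, T. (1975). Open problems in information theory. *IEEE Joint Workshop on Information Theory*, pp. 35–36. IEEE Press, New York.

[6] Felber, T., Jones, D., Kohler, M., and Walk, H. (2011). Weakly universally consistent static forecasting of stationary and ergodic time series via local averaging and least squares estimates. Preprint.

[7] Foster, D. P., and Hart, S. (2023). "Calibeating": beating forecasters at their own game. *Theoretical Economics* **18**, pp. 1441–1474.

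[8] Han, Q., and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47**, pp. 2286–2319.

[9] Jones, D., Kohler, M., and Walk, H. (2011). Weakly universally consistent forecasting of stationary and ergodic time series. Preprint.

[10] Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* **53**, pp. 1002–1010.

[11] Krengel, U. (1985). *Ergodic Theorems.* de Gruyter, Berlin, New York.

[12] Maker, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6**, pp. 27–30.

[13] Morvai, G., and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Ann. Probab.* **39**, pp. 1137–1160.

[14] Morvai, G., Yakowitz, S., and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* **43**, pp. 483–498.

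[15] Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24**, pp. 370–379.

[16] Ornstein, D. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30**, pp. 292–296.

[17] Ryabko, B. Y. (1988). Prediction of random sequences and universal coding. *Problems Inform. Transmission* **24**, pp. 87–96.
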